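\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm d}

\title{Exact Difference Prophet Inequalities\\for Representable Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent rewards with known laws on $[0,1]$ are attached to $n$ vectors
of rank $r$ over an arbitrary field and are observed in a fixed order. Each
must be accepted or rejected at once, and the accepted vectors must be
linearly independent. Let $V$ be the best expected total reward of such a
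rule and $M$ that of a prophet. We prove that the worst-case value of $M-V$
is exactly $\min\{r,n-r\}/4$. We also prove that $V\le M\le 2V-V^2/r$, and
that these inequalities describe all attainable pairs when $n\ge2r$. This
extends the single-choice theorems of Hill and Kertz and of Hill to all
representable matroids, and sharpens the Kleinberg--Weinberg inequality
$M\le2V$ for them. The proof replaces the quantile of the maximum by a chain
of subspaces. When the order is known, one rule loses at most $r/4$ at all
reward levels simultaneously. A second rule attains the bound
$M\le2V-V^2/r$ without knowing the order.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Many sequential decisions involve more than one choice. The edges of a
network may be offered one at a time, for example, and any of them may be
kept as long as no cycle is formed. An acceptance then rules out some later
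edges, and which ones it rules out depends on everything else that has been
accepted. A prophet who knows all rewards in advance simply takes a maximum
spanning tree. We ask how large the expected advantage of the prophet can be.
In particular, can the interaction between the choices make the loss per
choice larger than it is when only one choice is made?

We consider independent rewards with known, possibly different, laws on
$[0,1]$. They are attached to $n$ vectors of rank $r$ over a field, and the
selected vectors must be linearly independent. In other words, the constraint
is a representable matroid. This covers spanning trees, cardinality and
nested capacity constraints, and transversal matroids. The order of
observation is fixed before the rewards are drawn. We compare the greatest
expected total reward $V$ of a sequential rule with the expected total reward
$M$ of the prophet.

For a single choice, Hill and Kertz~\cite{HK81} proved the sharp bound
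$M-V\le1/4$, and Hill~\cite{Hill83} showed that the attainable pairs are
those with $V\le M\le2V-V^2$. The constant is smaller for identically
distributed rewards~\cite{HK82} and is $1/e$ for dependent ones~\cite{HK83}.
For single-threshold rules and identically distributed rewards,
Goldenshluger, Malinovsky and Zeevi~\cite{GMZ} expressed the sharp difference
bound as the value of a game. Kleiner~\cite{Kleiner} solved that game and
found that one quantile is minimax for all laws. For matroids the known sharp
results concern the ratio. Kleinberg and Weinberg~\cite{KW} proved $M\le2V$,
and this factor has recently been attained with thresholds fixed in
advance~\cite{KP,ABHM2} and with a single sample~\cite{ABHM}. For the
difference it gives only $r/2$. An argument that makes no use of independence
gives $r/e$ (Remark~\ref{rem:single}). We have found no better constant in
the literature, even for spanning trees.

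We determine the difference bound for representable matroids of every size
and rank: it equals $\min\{r,n-r\}/4$. We also prove $M\le2V-V^2/r$, and show
that for $n\ge2r$ the set of attainable pairs is Hill's region multiplied
by $r$. In the worst case, therefore, the interaction between the choices
costs nothing. Both results come from a quantile rule which uses only the
ordering of the reward values. At the quantile $1/4$, and for every level $t$
at once, it selects on average at most $r/4$ fewer rewards above $t$ than the
prophet does. This rule needs to know the order of observation. A second rule
gives the same bound on the total reward without knowing it. As a
consequence, we obtain the sharp ratios $\frac12(1+\sqrt{a/b})$ for rewards
in an interval $[a,b]$ and $\frac12(1+\sqrt{b/a})$ for costs in $[a,b]$.
We do not settle the case of matroids that are not representable.

The proof follows the plan of~\cite{Kleiner}. The regret is written as an
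integral over reward levels, and two sources of loss are balanced: capacity
may remain unused, or a small reward may block a large one. In a matroid both
losses occur at the same level, in different directions of the space. We
separate them by a subspace which depends on the level and need not be
spanned by any of the given vectors. The two new steps are an inequality for
the overlap of two independent random subspaces, and a cascade of greedy
filters that keeps the treatment of small rewards independent of the large
ones. Chains of protected sets go back to Feldman, Svensson and
Zenklusen~\cite{FSZ}. The idea of bounding the expected dimension of the
intersection of a random span with every subspace is due to Abdi, Banihashem,
Hajiaghayi and Mittal~\cite{ABHM} and to B\'erczi, Dughmi, Livanos, Soto and
Verdugo~\cite{BDLSV}, who used it for the secretary problem. We also use the
filtration of Harder and Narasimhan~\cite{HN}, a Poisson representation of
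the rewards (compare Harb~\cite{Harb}), and the balayage of~\cite{HK81}.

Section~\ref{sec:setting} defines the rules and collects three reductions.
Sections~\ref{sec:cores} and~\ref{sec:overlap} contain the facts about random
subspaces. Sections~\ref{sec:cascade} and~\ref{sec:branches} construct and
analyze the quantile rule. Section~\ref{sec:region} derives the prophet
region and the exact constants, and Section~\ref{sec:order} treats an unknown
order.

\section{Selection rules and the tail integral}\label{sec:setting}

Fix a field, and let $v_1,\ldots,v_n$ span a vector space $Z$ of dimension
$r\ge1$ over it. Repeated vectors and zero vectors are allowed. For
$I\subseteq[n]:=\{1,\ldots,n\}$, write $\spn I$ for the span of
$(v_i)_{i\in I}$. We call $I$ \emph{feasible} if $\dim\spn I=|I|$, and a
\emph{basis} if in addition $|I|=r$.

Let $X_1,\ldots,X_n$ be independent nonnegative random variables with
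distribution functions $F_1,\ldots,F_n$. A \emph{rule} knows the vectors and
the laws. It observes $X_1,\ldots,X_n$ in this order, and accepts or rejects
each index before the next observation. It may randomize, and its accepted
set $A$ must be feasible. Define
\[
 M:=\E\max_{I\text{ feasible}}\sum_{i\in I}X_i,
 \qquad
 V:=\sup_{\text{rules}}\E\sum_{i\in A}X_i .
\]
The sharp difference bound is
\begin{equation}\label{eq:Delta}
 \Delta_{n,r}:=\sup\,(M-V),
\end{equation}
where the supremum is over all families of $n$ vectors of rank $r$ and all
laws on $[0,1]$. In Section~\ref{sec:order} the observations arrive in an
order that is fixed in advance but not announced, and each index is revealed
together with its reward. A rule for that setting is called
\emph{order-oblivious}.

For a reward level $t\ge0$, put
\[
 H_t:=\spn{\{i:X_i>t\}},\qquad N_t:=|\{i\in A:X_i>t\}|.
\]
A feasible set contains at most $\dim H_t$ indices with $X_i>t$. The greedy
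choice in decreasing order of reward attains this number for every $t$.
Hence
\begin{equation}\label{eq:tail}
 M=\int_0^\infty\E\dim H_t\dd t,
 \qquad
 \E\sum_{i\in A}X_i=\int_0^\infty\E N_t\dd t .
\end{equation}

A stopping rule loses nothing by taking the last observation when it has
taken no other. The corresponding fact for several choices is as follows.

\begin{lemma}[Completion to a basis]\label{lem:completion}
For every rule with accepted set $A$ there is a rule whose accepted set $A^+$
is a basis containing $A$.
\end{lemma}

\begin{proof}
Simulate the given rule. Put $i$ in $A^+$ if $i\in A$ or if
\begin{equation}\label{eq:forced}
 v_i\notin\spn{A^+\cap[i-1]}+\spn{\{i+1,\ldots,n\}}.
\end{equation}
By induction, $\spn{A^+\cap[i]}+\spn{\{i+1,\ldots,n\}}=Z$ for every $i$, so
$A^+$ spans $Z$. In a linear relation among the vectors of $A^+$, every index
satisfying \eqref{eq:forced} has coefficient zero. The remaining indices lie
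in $A$, so the relation is trivial.
\end{proof}

Our constructions are simplest when every law has an atom at zero. To reduce
to that case, let $X^\varepsilon$ be obtained from $X$ by setting each
coordinate to zero, independently, with probability $\varepsilon$.

\begin{lemma}[Passage to the limit]\label{lem:limit}
For each $\varepsilon\in(0,1)$, let $A^\varepsilon$ be the accepted set of a
rule for $X^\varepsilon$. There are a rule for $X$ and a sequence
$\varepsilon_k\to0$ such that, for every bounded measurable $u$,
\[
 \E\sum_{i\in A}u(X_i)
 =\lim_{k\to\infty}\E\sum_{i\in A^{\varepsilon_k}}u(X_i^{\varepsilon_k}).
\]
If the given rules are order-oblivious, the limiting rule may be taken
order-oblivious, with the identity valid in every order.
\end{lemma}

\begin{proof}
A rule for $X^\varepsilon$ is a randomized rule for $X$. Replacing
$u(X_i^\varepsilon)$ by $u(X_i)$ changes the expectation by at most
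$2n\varepsilon\sup|u|$.

For a possible initial segment $\sigma$ of the order and a subset $I$ of its
indices, let $q_{\sigma,I}$ be the conditional probability, given $X$, that
$I$ is the set accepted during $\sigma$. This function takes values in
$[0,1]$, depends only on $(X_i)_{i\in\sigma}$, and vanishes if $I$ is not
feasible. Moreover, $q_{\varnothing,\varnothing}=1$ and
$q_{\sigma,I}=q_{\sigma i,I}+q_{\sigma i,I\cup\{i\}}$ whenever $i$ can follow
$\sigma$. Conversely, any family with these properties comes from the rule
that accepts $i$ with probability $q_{\sigma i,I\cup\{i\}}/q_{\sigma,I}$.
These families form a closed bounded convex subset of a finite product of
$L^2$ spaces, which is weakly sequentially compact. The expectations in the
statement are weakly continuous functions of the family, so a weakly
convergent subsequence gives the result.
\end{proof}

The events that one observation is small and that it is large are not
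independent. The third reduction removes this dependence. Let
$Y_1,\ldots,Y_n$ be independent observations in $[0,1]$ with
$\Prob(Y_i=0)>0$. Define finite measures $\nu_i$ on $(0,1]$ by
\begin{equation}\label{eq:nu}
 \nu_i((y,1])=-\log\Prob(Y_i\le y),\qquad 0\le y\le1.
\end{equation}
Let $\Pi_i$ be a Poisson process with intensity $\nu_i$. Its largest point,
taken to be $0$ if there is none, has the law of $Y_i$. On observing $Y_i$, a
rule can draw $\Pi_i$ from its conditional law given that the largest point
is $Y_i$. We may therefore suppose that the rule observes independent Poisson
processes $\Pi_1,\ldots,\Pi_n$ with largest points $Y_1,\ldots,Y_n$. Write
\begin{equation}\label{eq:R}
 R(y,z]:=\{i:\Pi_i\text{ has a point in }(y,z]\}.
\end{equation}
Then $R(y,1]=\{i:Y_i>y\}$, and this set is independent of all points in
$(0,y]$.

\section{Quantiles of a random subspace}\label{sec:cores}

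With one choice, a level lies below the $x$-quantile of the maximum when it
is exceeded with probability greater than $1-x$. With several choices this
may be true in some directions and false in others. We now identify the
directions in which it is true.

All random subspaces in this paper take finitely many values. For a random
subspace $S$ of $Z$, a number $\beta\in[0,1]$ and a fixed subspace $U$, put
\begin{equation}\label{eq:phi}
 \varphi_{S,\beta}(U):=\E\dim(S\cap U)-\beta\dim U .
\end{equation}
This function of $U$ takes finitely many values, even over an infinite field.
We call any of its maximizers a \emph{$\beta$-core} of $S$. If $\dim Z=1$,
then $Z$ is a $\beta$-core exactly when $\Prob(S\ne0)\ge\beta$.

Let $U\subseteq W$, and let a bar denote the image in $Z/U$. The modular law
$(S+U)\cap W=(S\cap W)+U$ gives
\begin{equation}\label{eq:modular}
 \dim(\bar S\cap\bar W)=\dim(S\cap W)-\dim(S\cap U).
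\end{equation}

\begin{lemma}[Properties of cores]\label{lem:core}
Let $U$ be a $\beta$-core of $S$.
\begin{enumerate}
\item[(a)] Every subspace $Q$ of $Z/U$ satisfies
$\E\dim(\bar S\cap Q)\le\beta\dim Q$.
\item[(b)] Every subspace $W$ of $Z$ satisfies
$\varphi_{S,\beta}(W+U)\ge\varphi_{S,\beta}(W)$.
\item[(c)] Suppose that $S'\subseteq S$ almost surely, that
$\beta'\ge\beta$, and that $W$ is a $\beta'$-core of $S'$. Then $U\cap W$ is
a $\beta'$-core of $S'$. If $\beta'>\beta$, then $W\subseteq U$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:modular}, part (a) restates the inequality
$\varphi_{S,\beta}(W)\le\varphi_{S,\beta}(U)$ for $W\supseteq U$.

For arbitrary subspaces $U,W$ and for $S'\subseteq S$, inclusion induces an
injective map
\[
 (S'\cap W)/(S'\cap W\cap U)\longrightarrow(S\cap(U+W))/(S\cap U).
\]
With $d:=\dim W-\dim(U\cap W)=\dim(U+W)-\dim U$, it follows that
\begin{equation}\label{eq:supermodular}
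 \varphi_{S',\beta'}(W)-\varphi_{S',\beta'}(U\cap W)
 \le\varphi_{S,\beta}(U+W)-\varphi_{S,\beta}(U)-(\beta'-\beta)d .
\end{equation}
For (b), take $S'=S$ and $\beta'=\beta$, and exchange the roles of $U$ and
$W$. The left side is then nonnegative because $U$ is a core. Under the
hypotheses of (c), the left side of \eqref{eq:supermodular} is nonnegative
and the right side is at most $-(\beta'-\beta)d$. Hence the left side is
zero, and $d=0$ if $\beta'>\beta$.
\end{proof}

\section{The overlap of two independent subspaces}\label{sec:overlap}

Suppose that the small rewards admitted by a rule span $L$ and that the large
rewards span $H$. Even if all the small rewards come first, there is room for
$\dim(L+H)-\dim L$ large ones. We bound this number from below when $L$ and
$H$ are independent and their sum satisfies the conclusion of
Lemma~\ref{lem:core}(a). In dimension one the bound is an inequality between
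two probabilities. In general we cut the space into layers on which $L$ is
evenly spread. The hypothesis then controls only initial unions of layers, so
we need a version of the scalar inequality with a monotone multiplier.

\begin{lemma}[Scalar inequality]\label{lem:scalar}
For all $a,b,x\in[0,1]$,
\begin{equation}\label{eq:scalar}
 4xb(1-a)+(1-2x)^2-b\ \ge\ 4(a-x)^+\bigl[(1-a)(1-b)-x\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Both sides are affine in $b$. At $b=1$ the claim is
$4x(x-a)\ge-4x(a-x)^+$, which is clear. At $b=0$ it is
$(1-2x)^2\ge4(a-x)^+(1-a-x)$. This is trivial for $a\le x$. For $a>x$ it
holds because $a-x$ and $1-a-x$ have sum $1-2x$.
\end{proof}

\begin{lemma}[Overlap inequality]\label{lem:overlap}
Let $L$ and $H$ be independent random subspaces of a space of dimension $d$,
and let $x\in[0,1]$. Suppose that
\begin{equation}\label{eq:free}
 \E\dim\bigl((L+H)\cap Q\bigr)\le(1-x)\dim Q
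 \qquad\text{for every subspace }Q.
\end{equation}
Then
\begin{equation}\label{eq:overlap}
 \E\dim H\le4x\,\E\bigl[\dim(L+H)-\dim L\bigr]+(1-2x)^2d .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $d\ge1$. We first construct a filtration of Harder--Narasimhan
type for $L$. Put $W_0=0$. Given a proper subspace $W_{l-1}$, choose
$W_l\supsetneq W_{l-1}$ to maximize
\begin{equation}\label{eq:slope}
 \frac{\E\dim(L\cap W_l)-\E\dim(L\cap W_{l-1})}{\dim W_l-\dim W_{l-1}} .
\end{equation}
Denote the maximum by $a_l\in[0,1]$ and the denominator by $d_l$. After
finitely many steps, $W_k$ is the whole space. If $W_{l+1}$ is used in place
of $W_l$ in \eqref{eq:slope}, the result is an average of $a_l$ and $a_{l+1}$
with positive weights, and it is at most $a_l$. Hence
$a_1\ge a_2\ge\cdots\ge a_k$.

For a subspace $S$, let $S^{(l)}$ be the image of $S\cap W_l$ in
$W_l/W_{l-1}$. Then
\begin{equation}\label{eq:layers}
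 \sum_{l\le p}\dim S^{(l)}=\dim(S\cap W_p),\qquad 1\le p\le k.
\end{equation}
By \eqref{eq:modular} and the maximality of \eqref{eq:slope},
\[
 \E\dim L^{(l)}=a_ld_l,
 \qquad
 \E\dim(L^{(l)}\cap Q)\le a_l\dim Q
 \quad\text{for every }Q\subseteq W_l/W_{l-1}.
\]
Define $b_l\in[0,1]$ by $\E\dim H^{(l)}=b_ld_l$. Since $L$ and $H$ are
independent, we may condition on $H$ and take $Q=H^{(l)}$. This gives
$\E\dim(L^{(l)}\cap H^{(l)})\le a_lb_ld_l$. As
$(L+H)^{(l)}\supseteq L^{(l)}+H^{(l)}$, we obtain
\begin{equation}\label{eq:layerbound}
 \E\dim(L+H)^{(l)}\ge d_l(a_l+b_l-a_lb_l).
\end{equation}

We use \eqref{eq:layerbound} twice. Summing over all $l$ gives
\begin{equation}\label{eq:room}
 \E\bigl[\dim(L+H)-\dim L\bigr]\ge\sum_{l=1}^kd_lb_l(1-a_l).
\end{equation}
Summing over $l\le p$ and applying \eqref{eq:free} with $Q=W_p$ gives
\[
 \sum_{l\le p}d_l\bigl[(1-a_l)(1-b_l)-x\bigr]\ge0,\qquad 1\le p\le k.
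\]
The weights $(a_l-x)^+$ are nonnegative and nonincreasing in $l$. Summation
by parts therefore yields
\[
 \sum_{l=1}^kd_l(a_l-x)^+\bigl[(1-a_l)(1-b_l)-x\bigr]\ge0 .
\]
By Lemma~\ref{lem:scalar},
\[
 \sum_{l=1}^kd_lb_l\le4x\sum_{l=1}^kd_lb_l(1-a_l)+(1-2x)^2d .
\]
The left side is $\E\dim H$ by \eqref{eq:layers}, and \eqref{eq:room}
completes the proof.
\end{proof}

\section{The threshold cascade}\label{sec:cascade}

To apply Lemma~\ref{lem:overlap} at a given level, we must confine the
accepted small rewards to a set that is independent of the large ones. The
same rule has to do this at every level. We achieve it by passing the
observations through a sequence of filters, each of which sees only the
Poisson points below some threshold. In this section we work with the
processes $\Pi_i$ of \eqref{eq:nu} and the sets \eqref{eq:R}.

For a subspace $U$ and a set $I\subseteq[n]$, define the \emph{filter}
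\[
 \Gamma_U(I):=\{i\in I:\ v_i\notin U+\spn{I\cap[i-1]}\}.
\]
This is the greedy choice from $I$, in order of arrival, in the quotient
$Z/U$. Its vectors are linearly independent modulo $U$, and
$U+\spn{\Gamma_U(I)}=U+\spn I$. The definition also gives
\begin{equation}\label{eq:filter}
 \Gamma_U(I\cup J)\subseteq\Gamma_U(I)\cup J,
 \qquad
 \Gamma_{U'}(\Gamma_U(I))=\Gamma_U(I)\quad\text{if }U'\subseteq U.
\end{equation}

A \emph{cascade} is specified by fixed subspaces and thresholds
\[
 U_0\supsetneq U_1\supsetneq\cdots\supsetneq U_m,
 \qquad
 0=\theta_0\le\theta_1\le\cdots\le\theta_m\le\theta_{m+1}=1 .
\]
Necessarily $m\le r$. Put $B_{-1}=\varnothing$ and
\begin{equation}\label{eq:cascade}
 B_j:=\Gamma_{U_j}\bigl(B_{j-1}\cup R(\theta_j,\theta_{j+1}]\bigr),
 \qquad 0\le j\le m.
\end{equation}
The accepted set is $A:=B_m$. It is feasible, and whether $i\in B_j$ is
determined by $\Pi_1,\ldots,\Pi_i$. A cascade is therefore a rule. Larger
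rewards enter at later stages and have fewer filters to pass.

For the analysis we interpolate between the stages. For
$y\in[\theta_j,\theta_{j+1}]$, put
\begin{equation}\label{eq:interpolate}
 B(y):=\Gamma_{U_j}\bigl(B_{j-1}\cup R(\theta_j,y]\bigr),
 \qquad C(y):=B(y)\cup R(y,1],
 \qquad S_y:=\spn{C(y)}.
\end{equation}
The second identity in \eqref{eq:filter} shows that $B(\theta_j)=B_{j-1}$, so
the definitions agree at the thresholds. The set $B(y)$ depends only on the
points in $(0,y]$.

\begin{lemma}[Monotonicity of the cascade]\label{lem:monotone}
The set $C(y)$ is nonincreasing in $y$, and $C(1)=A$. Moreover,
\begin{equation}\label{eq:constant}
 U_j+S_y=U_j+\spn A\qquad\text{for all }y\in[\theta_j,1].
\end{equation}
In particular,
\begin{equation}\label{eq:count}
 |\{i\in A:Y_i>y\}|\ge|A|-|B(y)|,\qquad 0\le y\le1.
\end{equation}
\end{lemma}

\begin{proof}
Let $y<z$ lie in one interval $[\theta_k,\theta_{k+1}]$. By
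\eqref{eq:filter}, $B(z)\subseteq B(y)\cup R(y,z]$, and so
$C(z)\subseteq C(y)$. Clearly $C(1)=B_m=A$. On the same interval,
\[
 U_k+S_y=U_k+\spn{B_{k-1}\cup R(\theta_k,1]}
\]
does not depend on $y$. Since $U_j\supseteq U_k$ for $k\ge j$, the space
$U_j+S_y$ is constant on $[\theta_j,1]$. This proves \eqref{eq:constant}.
Finally, $A\subseteq C(y)$ shows that every $i\in A$ with $Y_i\le y$ belongs
to $B(y)$.
\end{proof}

We now choose the subspaces and thresholds. The threshold is raised until the
current subspace is about to stop being a core of $S_y$, and at that point we
pass to a smaller core.

\begin{lemma}[Choice of the thresholds]\label{lem:thresholds}
Suppose that the measures $\nu_i$ have no atoms, and let $0<x<1$. There is a
cascade with $U_m=0$ such that $U_j$ is a $(1-x)$-core of $S_y$ for every $j$
and every $y\in[\theta_j,\theta_{j+1}]$.
\end{lemma}

\begin{proof}
The space $S_0=\spn{R(0,1]}$ does not depend on the cascade. Let $U_0$ be a
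$(1-x)$-core of it. Suppose that $U_0,\ldots,U_j$ and
$\theta_0,\ldots,\theta_j$ have been chosen, that the claim holds for the
indices below $j$, and that $U_j$ is a core of $S_{\theta_j}$. Consider the
cascade that ends with $U_j$, and write $\varphi_y=\varphi_{S_y,1-x}$ for it.

If $U_j=0$, then for $y\ge\theta_j$ and any $W$ we have
$\varphi_y(W)\le\varphi_{\theta_j}(W)\le0$ by Lemma~\ref{lem:monotone}. Thus
$0$ remains a core, and we take $m=j$.

Suppose that $U_j\ne0$. For $\theta_j\le y<z\le1$ we have $S_y=S_z$ unless
$R(y,z]$ is nonempty. Hence
\begin{equation}\label{eq:continuity}
 \sup_W|\varphi_y(W)-\varphi_z(W)|\le r\sum_{i=1}^n\nu_i((y,z]),
\end{equation}
and $\varphi_y$ is continuous in $y$, uniformly in $W$. Let $\theta$ be the
supremum of those $z$ for which $U_j$ maximizes $\varphi_y$ for all
$y\in[\theta_j,z]$. By continuity, $U_j$ maximizes $\varphi_\theta$. The
vectors of $B(1)$ are linearly independent modulo $U_j$, so $S_1\cap U_j=0$
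and $\varphi_1(U_j)<0=\varphi_1(0)$. It follows that $\theta<1$.

Choose $y_k\downarrow\theta$ such that $U_j$ does not maximize
$\varphi_{y_k}$. Since $S_{y_k}\subseteq S_\theta$, Lemma~\ref{lem:core}(c)
provides a maximizer $W_k$ of $\varphi_{y_k}$ inside $U_j$, and necessarily
$W_k\ne U_j$. By \eqref{eq:continuity},
$\varphi_\theta(W_k)\to\max\varphi_\theta$. The function $\varphi_\theta$
takes finitely many values, so some $W_k$ maximizes it. Put
$\theta_{j+1}=\theta$ and $U_{j+1}=W_k$. Adding this stage does not change
$S_y$ for $y\le\theta$, so the induction continues. It ends because the
dimensions decrease.
\end{proof}

We call this rule an \emph{$x$-quantile cascade}. To explain the name,
suppose that $r=1$, that no vector is zero, and that
$\Prob(\max_iY_i=0)<x$. Then $U_0=Z$, $U_1=0$ and
$\Prob(\max_iY_i\le\theta_1)=x$. The rule accepts the first observation above
an $x$-quantile of the maximum. For $x=1/2$ this is the median rule of
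Samuel-Cahn~\cite{SC84}.

\section{Bounding the two branches}\label{sec:branches}

At a level $y\in[\theta_j,\theta_{j+1}]$, the subspace $U_j$ separates the
two losses. Inside $U_j$ we need only know how much capacity the rule uses.
In the quotient $Z/U_j$ the loss comes from blocking, and
Lemma~\ref{lem:overlap} applies. The first branch can be computed exactly.

\begin{lemma}[Capacity used]\label{lem:capacity}
An $x$-quantile cascade satisfies
\begin{equation}\label{eq:capacity}
 \E\dim(\spn A\cap U_j)=(1-x)\dim U_j,\qquad 0\le j\le m.
\end{equation}
\end{lemma}

\begin{proof}
Let $k<m$ and $S=S_{\theta_{k+1}}$. Both $U_k$ and $U_{k+1}$ are
$(1-x)$-cores of $S$, so
\[
 \E\bigl[\dim(S\cap U_k)-\dim(S\cap U_{k+1})\bigr]
 =(1-x)(\dim U_k-\dim U_{k+1}).
\]
By \eqref{eq:modular}, the difference in brackets depends on $S$ only through
$S+U_{k+1}$. By \eqref{eq:constant} we may therefore replace $S$ by $\spn A$.
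Sum over $k=j,\ldots,m-1$ and use $U_m=0$.
\end{proof}

\begin{theorem}[Universal quantile rule]\label{thm:quantile}
Let independent nonnegative rewards be attached to vectors of rank $r$ and
observed in a known order. For every $x\in(0,1/2]$ there is a rule such that
\begin{equation}\label{eq:levels}
 \E\dim H_t\le4x\,\E N_t+(1-2x)^2r\qquad\text{for all }t\ge0 .
\end{equation}
In particular, $x=1/4$ gives $\E\dim H_t-\E N_t\le r/4$ for all $t\ge0$.
If $\Prob(X_i=0)>0$ for every $i$, the rule may be taken to be an
$x$-quantile cascade, with ties between rewards broken at random.
\end{theorem}

\begin{proof}
Assume first that $\Prob(X_i=0)>0$ for every $i$. Let
$F=n^{-1}\sum_iF_i$, let $\xi_1,\ldots,\xi_n$ be independent uniform variables
on $(0,1)$, and put
\[
 \widetilde Y_i:=(1-\xi_i)F(X_i-)+\xi_iF(X_i),
 \qquad Y_i:=\widetilde Y_i\,\mathbf 1\{X_i>0\}.
\]
The average of the laws of the $\widetilde Y_i$ is uniform on $(0,1)$, so none
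of these laws has an atom. It follows that $\{X_i>t\}=\{Y_i>F(t)\}$ almost
surely for each $t\ge0$, and that the measures \eqref{eq:nu} have no atoms.
Apply an $x$-quantile cascade to $Y_1,\ldots,Y_n$.

Fix $t$, put $y=F(t)$, and choose $j$ with $y\in[\theta_j,\theta_{j+1}]$.
Write $U=U_j$. Let $L$ and $H$ be the images in $Z/U$ of $\spn{B(y)}$ and of
$H_t=\spn{R(y,1]}$. They depend on the Poisson points in disjoint intervals,
so they are independent. Their sum is the image of $S_y$. Since $U$ is a
$(1-x)$-core of $S_y$, Lemma~\ref{lem:core}(a) gives \eqref{eq:free}.
Lemma~\ref{lem:overlap} now yields
\begin{equation}\label{eq:upper}
 \E\dim H\le4x\,\E\bigl[\dim(L+H)-\dim L\bigr]+(1-2x)^2(r-\dim U).
\end{equation}
For the other branch, \eqref{eq:capacity} and the identity
$4x(1-x)+(1-2x)^2=1$ give
\begin{equation}\label{eq:lower}
 \dim U=4x\,\E\dim(\spn A\cap U)+(1-2x)^2\dim U .
\end{equation}

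By \eqref{eq:constant}, the image of $\spn A$ in $Z/U$ is $L+H$. Hence
$|A|=\dim(\spn A\cap U)+\dim(L+H)$. Also $|B(y)|=\dim L$, because the vectors
of $B(y)$ are linearly independent modulo $U$. Thus \eqref{eq:count} reads
\[
 N_t\ge\dim(\spn A\cap U)+\dim(L+H)-\dim L .
\]
Since $\dim H_t\le\dim U+\dim H$, adding \eqref{eq:upper} and
\eqref{eq:lower} proves \eqref{eq:levels}.

For general laws, apply this result to $X^\varepsilon$. Passing from $X$ to
$X^\varepsilon$ changes $\E\dim H_t$ by at most $n\varepsilon$.
Lemma~\ref{lem:limit}, with $u$ the indicator of $(t,\infty)$, gives a single
rule that satisfies \eqref{eq:levels} for every $t$.
\end{proof}

\begin{remark}
At $x=1/2$, inequality \eqref{eq:levels} says that the rule selects at least
half as many rewards above each level as the prophet. That case is known for
all matroids; it follows from the single-sample rule
of~\cite[Theorem~1.3 and Section~5]{ABHM}. The cases $x<1/2$ are the ones
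needed for the difference.
\end{remark}

\section{The prophet region and least-favorable distributions}\label{sec:region}

For rewards in $[0,1]$, each quantile gives a linear inequality between $M$
and $V$. These inequalities are the tangents to Hill's parabola.

\begin{theorem}[Exact prophet region]\label{thm:region}
For independent rewards in $[0,1]$ attached to $n$ vectors of rank $r$,
\begin{equation}\label{eq:region}
 0\le V\le r,\qquad V\le M\le2V-\frac{V^2}{r}.
\end{equation}
If $n\ge2r$, then over every field each pair $(V,M)$ satisfying
\eqref{eq:region} is attained by some vectors and laws.
\end{theorem}

\begin{proof}
Only the last inequality in \eqref{eq:region} needs proof, and it is trivial
if $V=r$. Integrating \eqref{eq:levels} over $[0,1]$ and using
\eqref{eq:tail} gives
\[
 M\le4xV+(1-2x)^2r,\qquad 0<x\le\tfrac12 .
\]
Write $V=pr$ with $p<1$ and take $x=(1-p)/2$. The right side becomes
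$r(2p-p^2)$.

For the converse we take $r$ copies of the single-choice example
of~\cite{Hill83}. Let $e_1,\ldots,e_r$ be a basis of $Z$, put
$v_{2k-1}=v_{2k}=e_k$, and let any remaining vectors be zero. For
$0\le c\le p\le1$, let
\begin{equation}\label{eq:example}
 X_{2k-1}=c,\qquad\Prob(X_{2k}=1)=p=1-\Prob(X_{2k}=0).
\end{equation}
The best expected reward of a rule from each pair is $p$, and the prophet
obtains $p+(1-p)c$. Thus $V=pr$, and $M$ runs through $[pr,(2p-p^2)r]$ as $c$
runs through $[0,p]$.
\end{proof}

When $n<2r$ there is no room for $r$ pairs. In that range it is better to
count rejections than acceptances.

\begin{theorem}[Exact finite-horizon difference bound]\label{thm:exact}
Over every field, and for all $1\le r\le n$, the constant \eqref{eq:Delta} is
\[
 \Delta_{n,r}=\frac{\min\{r,n-r\}}{4}.
\]
The supremum is attained.
\end{theorem}

\begin{proof}
By \eqref{eq:region}, $M-V\le V(1-V/r)\le r/4$. If $n=r$, every index can be
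accepted and $M=V$. Suppose that $n>r$. The dual of a representable matroid
is representable over the same field~\cite[Section~2.2]{Oxley}. That is,
there are $n$ vectors of rank $n-r$ whose bases are exactly the complements
of the original bases. Attach the rewards $1-X_i$ to these vectors. For every
original basis $I$,
\[
 \sum_{i\notin I}(1-X_i)=\sum_{i\in I}X_i+(n-r)-\sum_{i=1}^nX_i .
\]
By Lemma~\ref{lem:completion}, we may restrict both problems to rules that
select a basis. Exchanging acceptance and rejection is a bijection between
such rules. The values $M$ and $V$ of the two problems therefore differ by
the same constant. The bound already proved, applied to the dual problem,
gives $M-V\le(n-r)/4$.

For equality, take $\min\{r,n-r\}$ pairs as in \eqref{eq:example}, with
$c=p=1/2$. Each contributes $1/4$ to $M-V$. If $n>2r$, add $n-2r$ zero
vectors. If $n<2r$, add the remaining $2r-n$ basis vectors, each with reward
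zero.
\end{proof}

For example, on a connected graph with $k$ vertices and independent edge
rewards in $[0,1]$, a spanning tree can be selected sequentially whose
expected reward is within $(k-1)/4$ of that of the maximum spanning tree.
The region also determines the sharp ratios when the observations are bounded
away from zero.

\begin{corollary}[Sharp ratios on an interval]\label{cor:ratios}
Let $0<a<b$, and let independent observations in $[a,b]$ be attached to
vectors of rank $r$. If they are rewards, then
\[
 V\ge\tfrac12\bigl(1+\sqrt{a/b}\bigr)M .
\]
If they are costs and a basis must be selected, then the least expected cost
of a rule is at most $\tfrac12(1+\sqrt{b/a})$ times the expected cost of a
cheapest basis. Both constants are best possible whenever $n\ge2r$.
\end{corollary}

\begin{proof}
Every basis has $r$ elements. By Lemma~\ref{lem:completion}, we may therefore
transfer \eqref{eq:region} along either affine bijection between $[a,b]$ and
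$[0,1]$. Let $wr$ be the optimal value of a rule, so that $w\in[a,b]$. For
rewards we obtain
\[
 \frac MV\le1+\frac{(w-a)(b-w)}{(b-a)w}.
\]
For costs, the ratio of the prophet's cost to $wr$ is at least $1$ minus the
same fraction. The fraction is largest at $w=\sqrt{ab}$, where it equals
$(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. This gives both bounds. They are sharp
because every boundary point of the region is attained.
\end{proof}

For a single choice with costs in $[1,b]$, Li and Wu~\cite{LW} give a
single-threshold rule with ratio $2\sqrt b$.

\begin{remark}[One threshold is not enough]\label{rem:single}
Accepting every reward above $t$ that keeps the set feasible shows that
$V\ge t\,\E\dim H_t$. For rewards in $[0,1]$ and $V>0$, it follows that
\[
 M\le\int_0^1\min\{r,V/t\}\dd t=V+V\log(r/V)\le V+r/e .
\]
This is the bound of~\cite{HK83} multiplied by $r$. With rank in place of
dimension, the argument applies to every matroid. The inequality $M\le2V$
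does not improve it, since both allow $(V,M)=(r/e,2r/e)$.

For greedy rules with one common threshold, the constant $1/e$ cannot be
lowered. Let $a_k=\min\{1,r/(ek)\}$. Attach to copies of $e_k$ the
deterministic rewards $\delta,2\delta,\ldots,\lfloor a_k/\delta\rfloor\delta,0$,
in this order. A threshold $\theta$ earns at most $\theta+\delta$ in each
direction with $a_k\ge\theta$, and nothing in the others. Its total reward is
thus at most $r/e+\delta r$, whereas
$M\ge\sum_ka_k-\delta r=2r/e-O(1)-\delta r$.
\end{remark}

\section{An unknown order of observation}\label{sec:order}

A cascade can be run without knowing the order, since each filter only
compares the current index with those that came before it. The subspaces
chosen in Lemma~\ref{lem:thresholds}, however, depend on the order through
the law of $S_y$. We now give another choice that depends only on the vectors
and the laws. It uses the numerical rewards, and its guarantee concerns the
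total reward instead of each level.

Assume for now that the rewards lie in $[0,1]$ and that $\Prob(X_i=0)>0$.
Use the Poisson processes of \eqref{eq:nu} with $Y_i=X_i$. The measures
$\nu_i$ may now have atoms, and points are counted with multiplicity. Each
point of $\Pi_i$ carries the vector $v_i$.

To \emph{spread} the points at a level $t\in[0,1)$, discard those in $(0,t]$.
Move each remaining point $s$, independently, to $1$ with probability
$(s-t)/(1-t)$, and to $t$ otherwise. This preserves its mean. Let $G_t$ and
$L_t$ be the spans of the vectors of the points sent to $1$ and to $t$,
respectively. By Poisson thinning they are independent. The number of points
of $\Pi_i$ sent to $1$ is Poisson with mean
\begin{equation}\label{eq:eta}
 \eta_i(t):=\frac1{1-t}\int_t^1\lambda_i(s)\dd s,
 \qquad\text{where }\lambda_i(s):=\nu_i((s,1]).
\end{equation}
The function $\eta_i$ is continuous and nonincreasing, and
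$\eta_i\le\lambda_i$. Put
\begin{equation}\label{eq:Phi}
 \Phi_t(U):=\E\dim(U+G_t)-(1-t)\dim U=\E\dim G_t-\varphi_{G_t,t}(U).
\end{equation}
The minimizers of $\Phi_t$ are thus the $t$-cores of $G_t$.

\begin{lemma}[An order-free chain]\label{lem:chain}
There are subspaces $U_0\supsetneq\cdots\supsetneq U_m=0$ and thresholds
$0=\theta_0<\cdots<\theta_m<\theta_{m+1}=1$ such that $U_j$ is a $t$-core of
$G_t$ for all $t\in[\theta_j,\theta_{j+1}]$ with $t<1$.
\end{lemma}

\begin{proof}
Choose a $t$-core of $G_t$ for each $t\in(0,1)$. For $t<t'$ we can couple the
spans so that $G_{t'}\subseteq G_t$. By Lemma~\ref{lem:core}(c), the chosen
cores are nonincreasing in $t$. They are therefore constant between finitely
many thresholds. The law of $G_t$ is continuous in $t\in[0,1)$, so each
subspace remains a core at those endpoints of its interval that are less
than $1$. Finally, $\Prob(G_t=0)\ge\delta:=\prod_iF_i(0)>0$. Hence
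$\varphi_{G_t,t}(U)\le(1-\delta-t)\dim U$, and the only core for $t>1-\delta$
is $0$.
\end{proof}

We compare both the prophet and the cascade with the number
\begin{equation}\label{eq:Theta}
 \Theta:=\sum_{j=0}^m(\theta_{j+1}-\theta_j)\dim U_j
 =\sum_{j=0}^{m-1}\theta_{j+1}(\dim U_j-\dim U_{j+1}).
\end{equation}

\begin{lemma}[Upper bound for the prophet]\label{lem:prophet}
$M\le2\Theta-\Theta^2/r$.
\end{lemma}

\begin{proof}
Fix $j$. For $\zeta\in[0,\infty)^n$, let $I_\zeta$ contain each $i$
independently with probability $1-e^{-\zeta_i}$, and put
$f(\zeta)=\E\dim(U_j+\spn{I_\zeta})$. Then
$\partial_if(\zeta)=\Prob(v_i\notin U_j+\spn{I_\zeta})$, which is
nonincreasing in every coordinate of $\zeta$. Write $\eta=\eta(t)$ and
$\lambda=\lambda(t)$. Since $\eta\le\lambda$,
\[
 \E\dim H_t\le f(\lambda)\le f(\eta)+\nabla f(\eta)\cdot(\lambda-\eta).
\]

Let $\psi(t)=(1-t)\min_U\Phi_t(U)$. For $t\in[\theta_j,\theta_{j+1}]$ with
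$t<1$ we have $\psi(t)=(1-t)f(\eta(t))-(1-t)^2\dim U_j$. In particular,
$\psi$ is locally Lipschitz on $[0,1)$. By \eqref{eq:eta},
$(1-t)\eta'=\eta-\lambda$ almost everywhere. Hence, almost everywhere on this
interval,
\[
 \psi'(t)=2(1-t)\dim U_j-f(\eta)-\nabla f(\eta)\cdot(\lambda-\eta)
 \le2(1-t)\dim U_j-\E\dim H_t .
\]
We have $\psi(0)=0$, because $\Phi_0\ge0$ and $\Phi_0(Z)=0$. Also
$\psi(t)\to0$ as $t\to1$. Let $d(t)=\dim U_j$ on $(\theta_j,\theta_{j+1})$.
Integration gives
\[
 M\le\int_0^12(1-t)\,d(t)\dd t .
\]
Here $0\le d\le r$ and $\int_0^1d(t)\dd t=\Theta$. Under these constraints
the integral is largest when $d=r$ on $[0,\Theta/r]$, and it then equals
$2\Theta-\Theta^2/r$.
\end{proof}

\begin{lemma}[Lower bound for the cascade]\label{lem:gambler}
In every fixed order, the cascade with the subspaces and thresholds of
Lemma~\ref{lem:chain} has expected reward at least $\Theta$.
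\end{lemma}

\begin{proof}
Relabel the indices in their order of arrival. For a subspace $D$ and a
finite family $P$ of points, let $\spn P$ be the span of their vectors. Let
$\mu_D(P)$ be the least total value of a subfamily that, together with $D$,
spans $D+\spn P$. As a minimum of linear functions, $\mu_D(P)$ is concave in
the values of the points. It is computed by the greedy choice in increasing
order of value. Consequently, if no value in $P$ exceeds any value in $P'$,
then
\begin{equation}\label{eq:additive}
 \mu_D(P\cup P')=\mu_D(P)+\mu_{D+\spn P}(P').
\end{equation}

Let $P_j$ be the family of points in $(\theta_j,\theta_{j+1}]$, and put
\[
 D_j:=U_j+\spn{B_{j-1}},\qquad D_j':=D_j+\spn{P_j}=U_j+\spn{B_j}.
\]
For $t\in[\theta_j,\theta_{j+1}]$ we have
$|B(t)|=\dim(D_j+\spn{R(\theta_j,t]})-\dim U_j$. The jumps of this function
occur at the values chosen by the greedy computation of $\mu_{D_j}(P_j)$.
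Thus \eqref{eq:count} gives
\begin{equation}\label{eq:reward}
 \sum_{i\in A}X_i\ge\int_0^1\bigl(|B(1)|-|B(t)|\bigr)\dd t
 =\sum_{j=0}^m\mu_{D_j}(P_j).
\end{equation}

For a fixed subspace $D$, let $g_t(D)\ge0$ be the expectation of $\mu_D$ for
the points spread at level $t$, and put $g_1=0$. The greedy choice takes
$\dim(D+L_t)-\dim D$ points of value $t$ and
$\dim(D+L_t+G_t)-\dim(D+L_t)$ points of value $1$. Since $L_t$ and $G_t$ are
independent,
\begin{equation}\label{eq:g}
 g_t(D)=\E\,\Phi_t(D+L_t)-t\dim D .
\end{equation}

We need two comparisons. For the first, take $P_j$ together with the points
above $\theta_{j+1}$ spread at level $\theta_{j+1}$; there are none of the
latter if $j=m$. Spreading this family at level $\theta_j$ has the same law as
spreading the original points at that level, because a law on two given
values is determined by its mean. The space $D_j$ is independent of the
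points above $\theta_j$, and $D_j'$ is independent of those above
$\theta_{j+1}$. By \eqref{eq:additive} and Jensen's inequality,
\begin{equation}\label{eq:first}
 \E\mu_{D_j}(P_j)+\E g_{\theta_{j+1}}(D_j')\ge\E g_{\theta_j}(D_j),
 \qquad 0\le j\le m.
\end{equation}

For the second, let $j<m$ and $t=\theta_{j+1}$. As $U_j$ is a $t$-core of
$G_t$, Lemma~\ref{lem:core}(b) and \eqref{eq:Phi} give
$\Phi_t(W)\ge\Phi_t(W+U_j)$ for every $W$. We have $D_j'=D_{j+1}+U_j$. The
vectors of $B_j$ are linearly independent modulo $U_j$, so
$\dim D_j'-\dim D_{j+1}=\dim U_j-\dim U_{j+1}$. By \eqref{eq:g},
\begin{equation}\label{eq:second}
 g_{\theta_{j+1}}(D_{j+1})
 \ge g_{\theta_{j+1}}(D_j')+\theta_{j+1}(\dim U_j-\dim U_{j+1}).
\end{equation}

Add all the inequalities \eqref{eq:first} and the expectations of all the
inequalities \eqref{eq:second}. The intermediate terms cancel, leaving
\[
 \sum_{j=0}^m\E\mu_{D_j}(P_j)\ge g_0(D_0)+\Theta\ge\Theta .
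\]
Together with \eqref{eq:reward}, this proves the lemma.
\end{proof}

\begin{theorem}[Order-oblivious rule]\label{thm:oblivious}
For independent rewards in $[0,1]$ attached to vectors of rank $r$, there is
an order-oblivious rule that satisfies, in every fixed order,
\begin{equation}\label{eq:oblivious}
 \E\sum_{i\in A}X_i\ \ge\ r-\sqrt{r(r-M)}\ \ge\ M-\frac r4 .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that every law has an atom at zero. Lemma~\ref{lem:prophet} states
that $(r-\Theta)^2\le r(r-M)$, so Lemma~\ref{lem:gambler} gives the first
inequality. For general laws, apply this to $X^\varepsilon$. The value $M$
changes by at most $n\varepsilon$, and Lemma~\ref{lem:limit} gives the
limiting rule. The second inequality is $\sqrt{rz}\le z+r/4$ with $z=r-M$.
\end{proof}

The first bound in \eqref{eq:oblivious} is the upper boundary of the region
\eqref{eq:region}, solved for $V$. When $n\ge2r$ it therefore cannot be
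improved for any value of $M$, even if the order is known.

\section{Discussion}

For representable matroids, the largest additive advantage of the prophet is
already attained by separate copies of the two-observation problem. The rule
that proves this is more involved than the example suggests. A common
threshold can lose almost $r/e$. The bound $r/4$ is reached by at most $r$
thresholds, each attached to a subspace, and by a limit of such rules when
some law has no atom at zero. As in~\cite{Kleiner}, the quantile can be fixed
before the laws are known: the value $1/4$ gives the bound $r/4$ for all laws,
all horizons and all families of vectors.

Representability enters through the modular identity
$\dim(U+W)+\dim(U\cap W)=\dim U+\dim W$, on which
Lemmas~\ref{lem:core} and~\ref{lem:overlap} depend. For the flats of a general
matroid it is only an inequality, and we have not been able to do without it.
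Over all matroids, the supremum of $(M-V)/r$ lies between $1/4$ and $1/e$ by
Theorem~\ref{thm:exact} and Remark~\ref{rem:single}. We leave open whether it
equals $1/4$.

The results concern independent rewards and an order fixed before the rewards
are drawn. The constants are sharp over the class of representable matroids,
and a particular matroid may have a smaller one. We make no claim that the
subspaces can be computed in polynomial time.

\end{document}
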